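\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\Fk}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{On the Acceleration and Collapse of L-BFGS\\ with Same-Batch Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic L-BFGS on least squares when the gradient and the Hessian-vector product come from the same batch. We prove that the curvature pairs give an acceleration at every batch size. For eigenvalues $\lambda_i=i^{-a}$ and noiseless labels, $T$ iterations reach loss $O(T^{-a})$ in any dimension. This is optimal among all methods at a fixed batch size, whereas constant-step SGD attains only $1/T$. A restarted version is accelerated with a fixed memory. We then determine the long-run behavior when single samples are used and no pair is discarded. For almost every consistent problem with $n$ samples in $\R^d$, $2d\le n\le d(d+1)/2$, the method converges linearly if and only if a centered ellipsoid passes through all the samples. Otherwise the inverse Hessian approximation degenerates and the loss decays at best quasi-polynomially, although SGD converges linearly. For Gaussian data, this gives a sharp transition at $n=d^2/4$.
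\end{abstract}

\section{Introduction}

Our subject is the least-squares problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\ \Big\{F(w):=\tfrac12\,\E\,(x^Tw-z)^2\Big\},
\end{equation}
where $(x,z)$ is drawn from a population or uniformly from $n$ data pairs. The Hessian $A=\E xx^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $w^*$ is the minimizer. We write
\[
\risk(w)=(w-w^*)^TA(w-w^*)=2[F(w)-F(w^*)],\qquad \sigma^2=2F(w^*).
\]

A stochastic quasi-Newton method moves along $-H_kg_k$, where $g_k$ is a batch gradient and $H_k$ is built from curvature pairs $(s_j,y_j)$. Liu, Rong, Tak\'a\v{c} and Huang \cite{liu} take $y_k=B_ks_k$, with $B_k$ the Hessian or Fisher matrix of the batch that produced $g_k$. On \eqref{eq:problem}, this is also the same-batch gradient difference of \cite{schraudolph}. Hessian-vector pairs from a separate batch were used in \cite{sqn}. The experiments in \cite{liu} suggest that the method is stable with small batches and can be faster than stochastic gradient descent (SGD).

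The available theory does not explain the speed-up. The analyses in \cite{liu,sqn,olbfgs,moritz,zhao,meng} use $H_k$ only through bounds $\mu_1I\preceq H_k\preceq\mu_2I$. Their guarantees are best when $\mu_1=\mu_2$, which is SGD. Analyses in which BFGS benefits from its pairs, such as \cite{kovalev,rodomanov}, use exact derivatives. Recent stochastic methods relax the secant equation \cite{softserve} or learn a preconditioner by other means \cite{osgm}. Long-run stability is also poorly understood. The unregularized online update comes with no uniform eigenvalue bounds \cite{sunehag,res}, and we know of no description of the data on which it degenerates.

\textbf{Our contributions.} We answer both questions for least squares. We leave the BFGS formula unchanged and use a step size that the Hessian-vector product provides at no extra cost.
\begin{itemize}
\item \emph{Acceleration at every batch size $b$.} With $m$ pairs, the constant $\lambda_1+\tr(A)/b$ that governs SGD is replaced by a constant in which the top $m$ eigenvalues enter only through a geometric mean (Theorems~\ref{thm:accel} and~\ref{thm:restart}). For power-law spectra, the rate of Theorem~\ref{thm:accel} is minimax optimal (Corollary~\ref{cor:power}). To our knowledge, these are the first guarantees in which L-BFGS with stochastic gradients and stochastic pairs improves on the rate of SGD at a fixed batch size.
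\item \emph{An exact criterion for linear convergence.} With single samples and unlimited memory, linear convergence is equivalent to the existence of an ellipsoid through the data, for almost every data set with $2d\le n\le d(d+1)/2$ (Theorem~\ref{thm:dichotomy}). The negative half is an almost sure lower bound on the loss of the iterates.
\item \emph{A sharp phase transition.} For Gaussian data with any covariance, the method converges linearly below $n=d^2/4$, at a rate independent of the condition number. Between this threshold and $d(d+1)/2$ it is sublinear, even for identity covariance (Corollary~\ref{cor:gauss}).
\end{itemize}

Several ingredients have earlier sources. Combining a monotone error in a changing metric with a determinant estimate is the idea behind Shor's space dilation method \cite{shor}; see \cite{guo} for a comparison with BFGS. Determinant and trace potentials for BFGS are due to Powell \cite{powell} and Byrd and Nocedal \cite{byrdnocedal}. We use the latter potential with an \emph{indefinite} weight. Rates governed by the spectral tail are known for block projection methods \cite{derezinski}. The threshold $d^2/4$ for fitting an ellipsoid to Gaussian points was conjectured in \cite{spw} and proved in \cite{mw,cerda}; see also \cite{koehler}. We use that theorem as a black box.

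\section{The Algorithm}

\subsection{L-BFGS with Same-Batch Hessian Information}

Iteration $k$ draws a batch of $b$ pairs, independently of the past $\Fk_k$. Let $X_k\in\R^{b\times d}$ and $\mathbf z_k\in\R^b$ hold its features and labels, divided by $\sqrt b$. Put
\[
f_k(w)=\tfrac12\|X_kw-\mathbf z_k\|^2,\qquad r_k=X_kw_k-\mathbf z_k,\qquad g_k=X_k^Tr_k,\qquad B_k=X_k^TX_k .
\]
Fix $\delta>0$ and $\theta\in[0,1]$, and let $H_0=\delta^{-1}I$. One iteration is
\begin{equation}\label{eq:step}
p_k=-H_kg_k,\qquad \ell_k=\frac{p_k^TB_kp_k}{g_k^TH_kg_k},\qquad s_k=\frac{p_k}{\theta+\ell_k},\qquad w_{k+1}=w_k+s_k,\qquad y_k=B_ks_k .
\end{equation}
The direction is computed by the two-loop recursion \cite{nw}. As long as no pair has been discarded, $M_k=H_k^{-1}$ follows the BFGS formula, which here reads
\begin{equation}\label{eq:bfgs}
M_{k+1}=M_k-\frac{g_kg_k^T}{g_k^TH_kg_k}+v_kv_k^T,\qquad v_k=\frac{y_k}{\sqrt{y_k^Ts_k}} .
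\end{equation}
If $g_k\ne0$, then $r_k^TX_kp_k<0$. Hence $\ell_k>0$ and $M_{k+1}\succ0$, even when $B_k$ is singular. If $g_k=0$, we change nothing and set $\ell_k=1$ and $s_k=y_k=v_k=0$.

The step $s_k$ minimizes $f_k(w_k+s)+\frac\theta2s^TM_ks$ along $p_k$. For $\theta=0$ it is an exact line search on the batch. For $\theta>0$ it is the proximal form \cite{asi} of the constant learning rate $1/\theta$.

\subsection{Fixed Memory by Restarts}\label{sec:restart}

When $\sigma=0$, we also consider a version that never stores more than $m$ pairs. After each cycle of $m$ iterations, it replaces the iterate by its orthogonal projection onto the set of $w$ satisfying
\begin{equation}\label{eq:affine}
g_j^T(w_j-w)=2f_j(w_j),\qquad y_j^T(w_j-w)=g_j^Ts_j\qquad\text{for all $j$ in the cycle}.
\end{equation}
It then discards the pairs, so that the matrix returns to $H_0$. Projections of this kind go back to Polyak \cite{polyak}.

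\subsection{Implementation Details}

An iteration uses one batch gradient and one batch Hessian-vector product. With $m\le d$ pairs it costs $O((b+m)d)$ operations, including the amortized cost of a restart. Any fixed $H_0\succ0$, such as a diagonal preconditioner, reduces to our setting by a linear change of variables. We do not use the momentum, the time-varying initial matrix or the skipping rule of \cite{liu}.

\section{Convergence Analysis}

We measure the error $e_k=w_k-w^*$ in the method's own metric. Define
\[
V_k=e_k^TM_ke_k,\qquad \xi_k=g_k^Te_k/\|r_k\|,
\]
with $\xi_k=0$ if $g_k=0$. The following deterministic lemma is where the use of a single batch for $g_k$ and $y_k$ matters. All proofs are in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:energy}
For any sequence of batches, \eqref{eq:step} and \eqref{eq:bfgs} give $\det M_{k+1}=\ell_k\det M_k$ and
\begin{equation}\label{eq:energy}
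V_{k+1}\le V_k-\frac{\xi_k^2}{2\ell_k}+16f_k(w^*).
\end{equation}
\end{lem}

\subsection{Acceleration at Every Batch Size}\label{sec:accel}

\begin{ass}\label{ass:batch}
The batches are independent and identically distributed, $\E f_k=F$, and the following hold for some $\kappa\ge1$.
\begin{itemize}
\item[A.] For every $D\succ0$,
$\ \E\|D^{-1/2}B_kD^{-1/2}\|\le\kappa\big(\|D^{-1/2}AD^{-1/2}\|+\tr(D^{-1}A)/b\big)$.
\item[B.] For every $e\ne0$,
$\ \E\big[\big(e^TAe\,/\,|e^T\nabla f_k(w^*+e)|\big)^{1/4}\big]\le\kappa$.
\end{itemize}
\end{ass}

The assumption is invariant under linear changes of variables and allows singular batch Hessians. For centered Gaussian features and independent noise, it holds for all $b$, $d$ and $A$ with an absolute constant $\kappa$. Lemma~\ref{lem:moments} proves this and extends it to sub-Gaussian log-concave features. It also holds for finite sums with $\sigma=0$ and $\kappa^{-1}A\preceq B_k\preceq\kappa A$.

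In this subsection, $C$ depends only on $\kappa$. For $m\le d$, define
\begin{equation}\label{eq:Lm}
L_m=\prod_{i=1}^m\Big(\delta+\Big(1+\frac mb\Big)\lambda_i+\frac1b\sum_{j>m}\lambda_j\Big)^{1/m}.
\end{equation}
The next lemma replaces the usual eigenvalue bounds. It says that the effective learning rate is at least of order $1/L_m$ in geometric mean.

\begin{lem}\label{lem:rate}
Suppose that Assumption~\ref{ass:batch} holds, $m\le d$, and $T$ is a multiple of $m$. Let the matrix be reset to $H_0$ after every $m$ iterations, with each $w_k$ determined by $\Fk_k$. Then there are random numbers $t_k>0$ such that almost surely
\[
\frac{\xi_k^2}{2\delta\ell_k}\ \ge\ t_k\,\frac{\risk(w_k)^2}{\risk(w_k)+\sigma^2}\qquad(\text{with }0/0=0),
\]
and $\big(\prod_{k<T}t_k\big)^{1/T}\ge 1/(CL_m)$ with probability at least $1-2\exp(-T)$.
\end{lem}

\begin{thm}\label{thm:accel}
Suppose that Assumption~\ref{ass:batch} holds. Run $T\le d$ iterations of \eqref{eq:step} with memory at least $T$. Let $\hat\sigma^2=\frac2T\sum_{k<T}f_k(w^*)$, whose mean is $\sigma^2$. With probability at least $1-2\exp(-T)$,
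\[
\min_{k<T}\risk(w_k)\le \sigma^2+CL_T\Big(\frac{\|w_0-w^*\|^2}{T}+\frac{\hat\sigma^2}{\delta}\Big).
\]
\end{thm}

\begin{thm}\label{thm:restart}
Suppose that Assumption~\ref{ass:batch} holds and $\sigma=0$. Run the method of Section~\ref{sec:restart} with memory $m\le d$, and let $T$ be any multiple of $m$. With probability at least $1-2\exp(-T)$,
\[
\min_{k<T}\risk(w_k)\le\frac{CL_m\|w_0-w^*\|^2}{T},\qquad
\|w_T-w^*\|^2\le\Big(1+\frac{m\lambda_d}{CL_m}\Big)^{-T/m}\|w_0-w^*\|^2 .
\]
\end{thm}

Thus $O\big((m+L_m/\lambda_d)\log\frac1\varepsilon\big)$ iterations give relative accuracy $\varepsilon$. The corresponding bound for mini-batch SGD with Gaussian features has $\lambda_1+\tr(A)/b$ in place of $L_m$; cf.\ \cite{ma}. When $\sigma=0$, both theorems improve as $\delta$ decreases, so it suffices to take the initial inverse Hessian large.

\subsection{Long-Run Behavior on Finite Sums}\label{sec:finite}

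We now take $b=1$ and $0<\theta\le1$, keep every pair, and let $k\to\infty$. Call a symmetric matrix $Q$ a \emph{fit} if $x_i^TQx_i=1$ for all $i\le n$. A positive definite fit is a centered ellipsoid through the data.

\begin{ass}\label{ass:finite}
The data and the sampling satisfy the following.
\begin{itemize}
\item[A.] We have $z_i=x_i^Tw^*$ for all $i\le n$, and indices are sampled independently and uniformly.
\item[B.] We have $n\ge2d$, and any $d$ of the $x_i$ are linearly independent.
\item[C.] There is a fit, possibly indefinite.
\end{itemize}
\end{ass}

\begin{lem}\label{lem:generic}
Let $2d\le n\le d(d+1)/2$. Lebesgue-almost every $(x_1,\dots,x_n)$ satisfies Assumptions~\ref{ass:finite}B--C, and either has a positive definite fit or has no positive semidefinite fit.
\end{lem}

If $x$ is the current sample, \eqref{eq:step} and \eqref{eq:bfgs} become
\begin{equation}\label{eq:single}
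\ell_k=x^TH_kx,\qquad M_{k+1}=M_k+\Big(1-\frac1{\ell_k}\Big)xx^T,\qquad e_{k+1}=P_ke_k,\qquad P_k=I-\frac{H_kxx^T}{\theta+\ell_k}.
\end{equation}
Each $P_k$ has the inverse $I+H_kxx^T/\theta$. Therefore, if $w_0$ lies outside a countable union of hyperplanes, no gradient ever vanishes and \eqref{eq:single} holds for all $k$.

The matrix update in \eqref{eq:single} enforces $x^TH_{k+1}x=1$. It is the LogDet projection onto this constraint, as used in kernel learning \cite{kulis}. The method is thus trying to fit an ellipsoid to its data. Our main result is that its speed is decided by whether it can succeed.

\begin{thm}\label{thm:dichotomy}
Suppose that Assumption~\ref{ass:finite} holds, $\delta>0$ and $0<\theta\le1$. For almost every $w_0$, the following hold almost surely.
\begin{itemize}
\item[(a)] If there is a fit $Q\succ0$, then $H_k$ converges to a positive definite fit, and
\[
\limsup_{k\to\infty}\frac1k\log\risk(w_k)\le-\frac{3\,\lambda_{\min}(QA)}{4\,(d+\delta\tr Q)}<0 .
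\]
\item[(b)] If no fit is positive semidefinite, then for all sufficiently large $k$,
\[
\frac ck\le\lambda_{\min}(H_k)\le\frac Ck\qquad\text{and}\qquad\risk(w_k)\ge\exp(-C\log^4k).
\]
Here $c,C>0$ depend only on $x_1,\dots,x_n$, $\delta$ and $\theta$.
\end{itemize}
In particular, for almost every data set with $2d\le n\le d(d+1)/2$, the method converges linearly if and only if a centered ellipsoid passes through $x_1,\dots,x_n$.
\end{thm}

The convergence of $H_k$ in (a) is an instance of Bregman's method of projections \cite{bregman}. Most of the work is in (b). A small eigenvalue of $H_k$ does not by itself slow the iterates, because its eigenvector moves and the error might avoid it. We exclude this by observing that an immediately repeated sample changes the error but leaves the matrix unchanged.

\begin{remark}
The matrix recursion in \eqref{eq:single} does not involve the step size. The statements about $H_k$ therefore hold for any nonzero step sizes, including a constant learning rate, on runs where no gradient vanishes.
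\end{remark}

\begin{remark}
Let $R=\max_i\|x_i\|$. In both cases of Theorem~\ref{thm:dichotomy}, SGD with learning rate $R^{-2}$ satisfies $\E\|e_k\|^2\le(1-\lambda_d/R^2)^k\|e_0\|^2$. The slowdown in (b) can be removed by dividing each pair $(x_i,z_i)$ by $\|x_i\|$. This preserves $w^*$ and makes $I$ a fit.
\end{remark}

\section{Examples}

We first apply Section~\ref{sec:accel} to power-law spectra.

\begin{cor}\label{cor:power}
Let the samples be independent, with $x\sim\mathcal N(0,A)$, $z=x^Tw^*$ and $\lambda_i=i^{-a}$ for some $a>1$.
\begin{itemize}
\item[(a)] For $m\le d$, we have $L_m\le C_a\big(\delta+(1+m/b)m^{-a}\big)$. If $T\le d$ and $\delta\le T^{-a}$, the method of Theorem~\ref{thm:accel} satisfies, with probability at least $1-2\exp(-T)$,
\[
\min_{k<T}\risk(w_k)\le C_a\Big(\frac1b+\frac1T\Big)T^{-a}\,\|w_0-w^*\|^2 .
\]
\item[(b)] Let $T\ge8$ and $d\ge2bT$. For any method that sees $bT$ samples and outputs $T$ points, there is a unit vector $w^*$ such that, with probability at least $1/4$, every output has $\risk\ge(2bT)^{-a}/8$.
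\end{itemize}
\end{cor}

The rate $T^{-a}$ is therefore optimal at each fixed batch size. For SGD with a constant learning rate $\alpha$, Jensen's inequality shows that the worst case of $\E\risk(w_T)$ over $\|e_0\|=1$ is at least $\max_i\lambda_i(1-\alpha\lambda_i)^{2T}$. This is at least $c_a/T$ for every $\alpha$ when $d\ge4T$. With fixed memory $m\le b$ and $\delta\le m^{-a}$, Theorem~\ref{thm:restart} gains a factor of order $m^a$ over this bound, at the same order of cost per iteration.

We next apply Section~\ref{sec:finite} to a Gaussian training set.

\begin{cor}\label{cor:gauss}
Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors, with any $\Sigma\succ0$, and run the method of Section~\ref{sec:finite} under Assumption~\ref{ass:finite}A. Fix $\varepsilon\in(0,1)$. With probability tending to one as $d\to\infty$, the data are such that the following hold almost surely, for almost every $w_0$.
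\begin{itemize}
\item[(a)] If $2d\le n\le(1-\varepsilon)d^2/4$, the method converges linearly. If also $\delta\le\lambda_{\min}(\Sigma)$, then $\limsup_k\frac1k\log\risk(w_k)\le-c_\varepsilon/d^2$, where $c_\varepsilon>0$ depends only on $\varepsilon$.
\item[(b)] If $(1+\varepsilon)d^2/4\le n\le d(d+1)/2$, then $\risk(w_k)\ge\exp(-C\log^4k)$ for all large $k$, with $C$ as in Theorem~\ref{thm:dichotomy}.
\end{itemize}
\end{cor}

\section{Conclusion}

On least squares, taking the gradient and the curvature from one batch makes the error monotone in the BFGS metric, up to noise. This gives an acceleration at every batch size. With single samples and unlimited memory, the same coupling turns the matrix recursion into an ellipsoid fitting algorithm, and linear convergence is lost when no ellipsoid exists.

Our results do not cover other losses or the usual sliding window once it starts to discard pairs. The equivalence in Theorem~\ref{thm:dichotomy} is asymptotic in $k$, and is proved for $b=1$, $\theta>0$ and $n\le d(d+1)/2$. Its analogues for larger batches and larger data sets remain open.

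\appendix

\section{Auxiliary Lemmas and Theorems}

We use three results from the literature. A centered vector $x$ is called $K$-sub-Gaussian if $\|u^Tx\|_{\psi_2}\le K\|u^Tx\|_{L^2}$ for all $u$.

\begin{thm}[{\cite[Theorem 9]{kl}}, integrated]\label{thm:kl}
Let $\hat\Gamma$ be the empirical second-moment matrix of $b$ independent copies of a centered $K$-sub-Gaussian vector with covariance $\Gamma$. Then $\E\|\hat\Gamma\|\le C_K(\|\Gamma\|+\tr(\Gamma)/b)$.
\end{thm}

\begin{thm}[{\cite[Theorem 8]{cw}}]\label{thm:cw}
Let $q$ be a polynomial of degree at most two in a log-concave random vector, with $\E|q|>0$. Then $\Prob(|q|\le t\,\E|q|)\le C\sqrt t$ for all $t>0$, where $C$ is absolute.
\end{thm}

\begin{thm}[{\cite[Theorems 1.2 and 1.3]{mw}}]\label{thm:mw}
Let $\zeta_1,\dots,\zeta_n$ be independent $\mathcal N(0,I_d)$ vectors, and let $d\to\infty$. If $\limsup n/d^2\le\alpha<1/4$, then with probability tending to one there is $S$ with $\zeta_i^TS\zeta_i=d$ for all $i$ and $\lambda_-I\preceq S\preceq\lambda_+I$. The constants $\lambda_\pm>0$ depend only on $\alpha$. If $\liminf n/d^2>1/4$, then with probability tending to one no $S\succeq0$ satisfies these equations.
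\end{thm}

\begin{lem}\label{lem:moments}
Let the samples be independent. Suppose that $x$ is centered, log-concave and $K$-sub-Gaussian, and that $z-x^Tw^*$ is independent of $x$. Then Assumption~\ref{ass:batch} holds with $\kappa$ depending only on $K$.
\end{lem}

The last two lemmas are deterministic statements about \eqref{eq:single}, with $0<\theta\le1$ and $R=\max_i\|x_i\|$. A \emph{word} is a finite sequence of sample indices. It acts on states $(M,e)$ through \eqref{eq:single}, and its action on $M$ does not depend on $e$.

\begin{lem}[A large eigenvalue preserves a component of the error]\label{lem:persist}
Suppose that a word of length $N$ carries $M$ to $M'$, and that $\lambda:=\lambda_{\max}(M')\ge6R^2N$. There is a vector $u$ with $\|u\|\ge1/2$, depending only on $M$ and the word, such that the word carries every $(M,e)$ to a state $(M',e')$ with
\[
e'^TM'e'\ge\lambda\,(u^Te)^2 .
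\]
\end{lem}

\begin{lem}[Repeated samples reach every component]\label{lem:repeat}
Suppose that Assumption~\ref{ass:finite}B holds, $\Lambda\ge2$, $\Lambda^{-1}I\preceq M\preceq\Lambda I$ and $e\ne0$. There are words $\pi_0,\dots,\pi_d$ of length at most $d+1$ that carry $(M,e)$ to states $(M',e^{(0)}),\dots,(M',e^{(d)})$ with a common matrix $M'$, and
\[
\max_{0\le j\le d}|u^Te^{(j)}|\ge\Lambda^{-C}\|u\|\,\|e\|\qquad\text{for all }u\in\R^d .
\]
The constant $C$ depends only on $x_1,\dots,x_n$ and $\theta$.
\end{lem}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:energy}}

The case $g_k=0$ is trivial, so assume $g_k\neq0$ and drop the index $k$. The BFGS determinant formula \cite{powell} gives $\det M_+/\det M=y^Ts/s^TMs=\ell$.

The matrix $M-gg^T/(g^THg)$ annihilates $s$, so its quadratic form takes the same value at $e$ and at $e_+=e+s$. Hence
\begin{equation}\label{eq:identity}
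V_+=V-\frac{(g^Te)^2}{g^THg}+(v^Te_+)^2 .
\end{equation}
Put $\nu=Xw^*-\mathbf z$ and $\omega=Xp/\|Xp\|$. Then $r=Xe+\nu$, $\|\nu\|^2=2f(w^*)$ and $v=X^T\omega$. From $r^TXp=-g^THg$ and $\|Xp\|^2=\ell\,g^THg$, we obtain
\[
\|Xp\|=-\ell\,\omega^Tr,\qquad g^THg=\ell\,(\omega^Tr)^2\le\ell\|r\|^2 .
\]
The term subtracted in \eqref{eq:identity} is therefore at least $\xi^2/\ell$. For the last term,
\[
v^Te_+=\omega^T(r-\nu)+\frac{\|Xp\|}{\theta+\ell}=\frac{\theta}{\theta+\ell}\,\omega^Tr-\omega^T\nu .
\]
Since $\|r\|=\xi+r^T\nu/\|r\|\le|\xi|+\|\nu\|$, this gives $|v^Te_+|\le\frac{\theta}{\theta+\ell}|\xi|+2\|\nu\|$. Finally, $(\theta+\ell)^2\ge4\theta\ell$ and $\theta\le1$ imply $(v^Te_+)^2\le\xi^2/(2\ell)+8\|\nu\|^2$. Substitution in \eqref{eq:identity} proves \eqref{eq:energy}. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $\beta=1+m/b$. Let $D$ have the eigenvectors of $A$ and the eigenvalues
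\[
D_i=\delta+\beta\lambda_{\min(i,m)}+\frac1b\sum_{j>m}\lambda_j .
\]
Then $D_1\cdots D_m=L_m^m$, $\|D^{-1/2}AD^{-1/2}\|\le1/\beta$ and $\tr(D^{-1}A)\le m/\beta+b$. By Assumption~\ref{ass:batch}A, the independent variables $G_k=1+\|D^{-1/2}B_kD^{-1/2}\|$ have means at most $1+2\kappa$.

Consider one cycle, indexed by $0,\dots,m-1$, and let $W=[v_0,\dots,v_{m-1}]$. Before the reset, $M_m\preceq\delta I+WW^T$. Lemma~\ref{lem:energy} gives
\[
\prod_{k<m}\delta\ell_k\le\det(\delta I_m+W^TW)=\det(\tilde W^T\tilde W),\qquad
\tilde W=\begin{bmatrix}W\\ \sqrt\delta\,I_m\end{bmatrix}.
\]
Let $\tilde D=\mathrm{diag}(D,D_mI_m)$. Any product of $m$ of its eigenvalues is at most $L_m^m$. The Cauchy--Binet formula in its eigenbasis, followed by Hadamard's inequality, gives
\[
\det(\tilde W^T\tilde W)\le L_m^m\det(\tilde W^T\tilde D^{-1}\tilde W)\le L_m^m\prod_{k<m}\Big(v_k^TD^{-1}v_k+\frac{\delta}{D_m}\Big)\le L_m^m\prod_{k<m}G_k .
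\]
The last step uses $v_k=X_k^T\omega_k$ with $\|\omega_k\|\le1$. Multiply over the cycles and apply Markov's inequality to $\prod_{k<T}G_k$. With probability at least $1-\exp(-T)$,
\begin{equation}\label{eq:geoell}
\Big(\prod_{k<T}\delta\ell_k\Big)^{1/T}\le3(1+2\kappa)L_m .
\end{equation}

Write $\risk_k=\risk(w_k)$ and $\phi_k=\risk_k^2/(\risk_k+\sigma^2)$. If $e_k=0$, set $\rho_k=1$. Otherwise $g_k^Te_k\ne0$ almost surely by Assumption~\ref{ass:batch}B, and we set
\[
\rho_k=\frac{\phi_k}{\xi_k^2}=\Big(\frac{\risk_k}{g_k^Te_k}\Big)^2\frac{\|r_k\|^2}{\risk_k+\sigma^2}.
\]
The last factor has conditional mean one. The Cauchy--Schwarz and Jensen inequalities, with Assumption~\ref{ass:batch}B, give $\E[\rho_k^{1/16}\mid\Fk_k]\le\sqrt\kappa$. Hence $\E\prod_{k<T}\rho_k^{1/16}\le\kappa^{T/2}$. By Markov's inequality, $(\prod_{k<T}\rho_k)^{1/T}\le(3\sqrt\kappa)^{16}$ with probability at least $1-\exp(-T)$. Together with \eqref{eq:geoell}, this proves the lemma for $t_k=1/(2\rho_k\delta\ell_k)$. \qed

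\subsection{Proof of Lemma~\ref{lem:generic}}

The matrices $xx^T$ span the symmetric matrices, and $n\le d(d+1)/2$. Linear independence of $x_1x_1^T,\dots,x_nx_n^T$ therefore fails only on the zero set of a nonzero polynomial. This gives Assumption~\ref{ass:finite}C almost everywhere, and the same reasoning gives Assumption~\ref{ass:finite}B.

Fix unit directions $\hat x_i$ for which the $\hat x_i\hat x_i^T$ are independent. The linear map $H\mapsto(\hat x_i^TH\hat x_i)_{i\le n}$ is onto $\R^n$. It sends the positive definite cone to an open convex set, and the positive semidefinite cone into the closure of that set. If the data have a positive semidefinite fit but no positive definite one, then $(\|x_i\|^{-2})_{i\le n}$ lies on the boundary of this convex set. The boundary has measure zero, and Fubini's theorem finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Part A is Theorem~\ref{thm:kl} applied to $D^{-1/2}x$. For part B, condition on $\nu=X_kw^*-\mathbf z_k$. Then $q=e^T\nabla f_k(w^*+e)=(X_ke)^T(X_ke+\nu)$ is a quadratic polynomial in the log-concave matrix $X_k$, and $\E|q|\ge\E q=e^TAe$. Theorem~\ref{thm:cw} gives $\Prob(|q|\le t\,e^TAe)\le C\sqrt t$. Integrating this bound controls the negative moment of order $1/4$. \qed

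\subsection{Proof of Lemma~\ref{lem:persist}}

Number the steps $0,\dots,N-1$. Let $u_N$ be a unit top eigenvector of $M'$, and define backwards
\[
u_k=P_k^Tu_{k+1},\qquad h_k=u_k^TH_ku_k .
\]
Let $x$ be the sample at step $k$. Put $\eta=\ell_k/(\theta+\ell_k)$ and $c_k=x^TH_ku_{k+1}/\ell_k$, so that $u_k=u_{k+1}-\eta c_kx$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:Hsingle}
H_{k+1}=H_k-\frac{\ell_k-1}{\ell_k^2}H_kxx^TH_k .
\end{equation}
Consequently,
\[
h_{k+1}=u_{k+1}^TH_ku_{k+1}-(\ell_k-1)c_k^2,\qquad h_k=u_{k+1}^TH_ku_{k+1}-(2\eta-\eta^2)\ell_kc_k^2 .
\]
Since $\ell_k(1-\eta)^2=\theta^2\ell_k/(\theta+\ell_k)^2\le1/4$, we get
\[
h_{k+1}-h_k=\big(1-\ell_k(1-\eta)^2\big)c_k^2\ge\tfrac34c_k^2 .
\]
Now $h_N=1/\lambda$ and $h_0\ge0$, so $\sum_kc_k^2\le4/(3\lambda)$. Therefore
\[
\|u_N-u_0\|\le R\sum_k|c_k|\le R\sqrt{4N/(3\lambda)}\le\tfrac12 .
\]
Take $u=u_0$. Then $e'^TM'e'\ge\lambda(u_N^Te')^2=\lambda(u^Te)^2$. \qed

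\subsection{Proof of Lemma~\ref{lem:repeat}}

By Assumption~\ref{ass:finite}B there is $c_0>0$ such that, for every vector $f$, any $d$ samples include one with $|x_i^Tf|\ge c_0\|f\|$. Start from $(M_0,e_0)=(M,e)$, using indices local to this proof. Since $n\ge2d$, we can choose $d$ distinct samples one after another so that each has this property for the current error. Relabel them $x_1,\dots,x_d$, and let $(M_j,e_j)$ be the state after $x_1,\dots,x_j$. Thus $|x_j^Te_{j-1}|\ge c_0\|e_{j-1}\|$. Put
\[
\ell_j=x_j^TH_{j-1}x_j,\qquad K_j=\frac{H_{j-1}x_j}{\ell_j},\qquad P_j=I-\frac{\ell_j}{\theta+\ell_j}K_jx_j^T .
\]
Each update satisfies $\min(1,\ell_j)M_{j-1}\preceq M_j\preceq\max(1,\ell_j)M_{j-1}$, and $P_j^{-1}=I+H_{j-1}x_jx_j^T/\theta$. By induction over the $d$ steps, the quantities
\begin{equation}\label{eq:poly}
\|M_j\|,\quad\|H_j\|,\quad\ell_j^{\pm1},\quad\|K_j\|,\quad\|P_j^{\pm1}\|,\quad(\|e_j\|/\|e\|)^{\pm1}
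\end{equation}
are all at most $\Lambda^C$. Constant factors are absorbed because $\Lambda\ge2$.

Let $\pi_0=(1,\dots,d)$, and let $\pi_j$ be the same word with the letter $j$ doubled. By \eqref{eq:Hsingle}, $H_jx_j=K_j$ and $x_j^TH_jx_j=1$. The repeated step therefore leaves $M_j$ unchanged, and all the words end at $M'=M_d$. The repeated step changes the error by $-\tau_jK_j$, where
\[
\tau_j=\frac{x_j^Te_j}{1+\theta}=\frac{\theta\,x_j^Te_{j-1}}{(1+\theta)(\theta+\ell_j)},\qquad|\tau_j|\ge\Lambda^{-C}\|e\| .
\]
Hence $e^{(j)}-e^{(0)}=-\tau_jJ_j$, with $J_j=P_d\cdots P_{j+1}K_j$.

We have $J_j\in K_j+\spn(K_{j+1},\dots,K_d)$. The range of $M_{j-1}-M$ lies in $\spn(x_1,\dots,x_{j-1})$, so also $MK_j\in x_j/\ell_j+\spn(x_1,\dots,x_{j-1})$. These two triangular relations give
\[
\det[J_1,\dots,J_d]=\det[K_1,\dots,K_d]=\frac{\det[x_1,\dots,x_d]}{\det(M)\,\ell_1\cdots\ell_d}.
\]
By \eqref{eq:poly}, this determinant has absolute value at least $\Lambda^{-C}$, and $\|J_j\|\le\Lambda^C$. After enlarging $C$, the smallest singular value of $[J_1,\dots,J_d]$ is at least $\Lambda^{-C}$. So for every $u$, some $j$ satisfies $|u^T(e^{(j)}-e^{(0)})|\ge\Lambda^{-C}\|u\|\|e\|$. One of $|u^Te^{(j)}|$ and $|u^Te^{(0)}|$ is at least half as large. \qed

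\subsection{Proof of Theorem~\ref{thm:accel}}

Apply Lemma~\ref{lem:rate} with $m=T$, and let $\phi_k$ be as in its proof. Summing \eqref{eq:energy} and using $V_0=\delta\|e_0\|^2$ gives
\[
\sum_{k<T}t_k\phi_k\le\|e_0\|^2+8T\hat\sigma^2/\delta .
\]
On the event of Lemma~\ref{lem:rate}, the AM--GM inequality gives $\sum_{k<T}t_k\ge T/(CL_T)$. Thus $\min_k\phi_k\le CL_T(\|e_0\|^2/T+8\hat\sigma^2/\delta)$. The result follows from $\risk(w_k)\le\max(\sigma^2,2\phi_k)$. \qed

\subsection{Proof of Theorem~\ref{thm:restart}}

Consider one cycle, indexed by $0,\dots,m-1$, and let $U=\spn\{g_j,y_j:j<m\}$. Since $\sigma=0$, we have $g_j=B_je_j$, so $w^*$ satisfies \eqref{eq:affine}. The set defined by \eqref{eq:affine} is thus $w^*+U^\perp$. The error $\hat e$ after the restart is the orthogonal projection of $e_m$ onto $U^\perp$.

By \eqref{eq:bfgs}, each $M_j$ with $j\le m$ leaves $U$ invariant and equals $\delta I$ on $U^\perp$. It follows that $V_m\ge\delta\|\hat e\|^2$. It also follows that every $s_j$ lies in $U$. Hence all $e_j$ have the same projection $\hat e$ onto $U^\perp$, and $\risk(w_j)\ge\lambda_d\|\hat e\|^2$. Lemmas~\ref{lem:energy} and~\ref{lem:rate}, with the AM--GM inequality, now give
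\begin{equation}\label{eq:cycle}
\|e_0\|^2\ge\|\hat e\|^2+\sum_{j<m}t_j\risk(w_j)\ge\|\hat e\|^2\Big(1+m\lambda_d\prod_{j<m}t_j^{1/m}\Big).
\end{equation}
Summing the first inequality over the cycles yields $\sum_{k<T}t_k\risk(w_k)\le\|w_0-w^*\|^2$. The first claim follows as in the preceding proof. For the second claim, multiply \eqref{eq:cycle} over the $q=T/m$ cycles and use $\prod_{i\le q}(1+a_i)\ge\big(1+\prod_{i\le q}a_i^{1/q}\big)^q$ for $a_i\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

For a fit $Q$, let $\Psi(M)=\tr(QM)-\log\det M$ and $\Psi_k=\Psi(M_k)$. By \eqref{eq:single},
\begin{equation}\label{eq:psi}
\Psi_{k+1}=\Psi_k-\psi(\ell_k),\qquad\psi(\ell)=\frac1\ell-1+\log\ell\ge0 .
\end{equation}
The function $\psi$ is bounded away from zero outside any neighborhood of $1$. Identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:Vsingle}
V_{k+1}=\big(1-(1-\epsilon_k)\gamma_k\big)V_k,\qquad
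\gamma_k=\frac{(x^Te_k)^2}{\ell_kV_k}\in[0,1],\qquad
\epsilon_k=\frac{\theta^2\ell_k}{(\theta+\ell_k)^2}\in\big(0,\tfrac14\big].
\end{equation}
In particular, $0<\epsilon_kV_k\le V_{k+1}\le V_k$.

\paragraph{Part (a).}
Since $Q\succ0$, the sublevel sets of $\Psi$ are compact subsets of the positive definite cone. By \eqref{eq:psi}, $M_k$ stays in one of them and $\sum_k\E\psi(\ell_k)<\infty$. Hence $\sum_k\sum_i\psi(x_i^TH_kx_i)<\infty$ almost surely. Every limit point $H$ of $H_k$ is therefore a positive definite fit, and $H^{-1}-\delta I$ lies in $\mathcal S=\spn\{x_ix_i^T\}$.

The difference of two fits is orthogonal to $\mathcal S$. So two limit points satisfy $\tr[(H-H')(H^{-1}-H'^{-1})]=0$. In terms of the positive eigenvalues $a_i$ of $HH'^{-1}$, this says $\sum_i(a_i+1/a_i)=2d$, which forces $H=H'$. Thus $H_k$ converges to some $H_\infty$. In the same way, $\tr[(Q-H_\infty)(H_\infty^{-1}-\delta I)]=0$. This gives $\tr(QH_\infty^{-1})\le d+\delta\tr Q$, and so
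\[
H_\infty\succeq Q/(d+\delta\tr Q).
\]
By \eqref{eq:Vsingle}, $\log V_{k+1}\le\log V_k-\frac34\gamma_k$. Moreover,
\[
\E[\gamma_k\mid\Fk_k]\ge\frac{\lambda_{\min}(H_kA)}{\max_ix_i^TH_kx_i}\longrightarrow\lambda_{\min}(H_\infty A)\ge\frac{\lambda_{\min}(QA)}{d+\delta\tr Q}.
\]
The strong law for bounded martingale differences gives the stated rate for $V_k$. It transfers to $\risk(w_k)$ because $H_k$ is bounded.

\paragraph{Part (b).}
Let $Q$ be the fit from Assumption~\ref{ass:finite}C. Below, $T$ is a sufficiently large integer, and constants do not depend on $T$.

\emph{Step 1: $M_k$ grows linearly.} The set $\{H\succeq0:\max_ix_i^THx_i\le2\}$ is compact and contains no fit. Hence $\max_i|x_i^THx_i-1|$ is bounded away from zero over all $H\succeq0$. Given $\Fk_k$, we therefore have $\psi(\ell_k)\ge c$ with probability at least $1/n$. Apply the Azuma--Hoeffding inequality to the indicators of these events. Since $\Psi_k$ is nonincreasing, there is $c_1>0$ with
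\begin{equation}\label{eq:drift}
\Prob\big(\Psi_k\le-c_1T\text{ for all }k\ge T/2\big)\ge1-C\exp(-cT).
\end{equation}
On every run, $M_k\preceq(\delta+kR^2)I$ and
\[
d\,\|Q\|\,\lambda_{\max}(M_k)\ge-\tr(QM_k)\ge-\Psi_k-d\log(\delta+kR^2).
\]
So there is $c_2>0$ such that, on every run,
\begin{equation}\label{eq:large}
k\le3T\ \text{ and }\ \Psi_k\le-c_1T\quad\Longrightarrow\quad\lambda_{\max}(M_k)\ge c_2T .
\end{equation}
The Borel--Cantelli lemma now gives the two bounds on $\lambda_{\min}(H_k)$.

\emph{Step 2: $H_k$ is not too large.} Let $\bar M=\delta+TR^2$ and $Y_k=\log\det(\bar MH_k)$ for $k\le T$. All eigenvalues of $\bar MH_k$ are at least one, so $Y_k\ge0$ and
\[
\exp(Y_k/d)\le\bar M\lambda_{\max}(H_k)\le\exp(Y_k).
\]
We have $Y_{k+1}=Y_k-\log\ell_k$, and always $\ell_k\ge\min_i\|x_i\|^2/\bar M$. With conditional probability at least $1/n$, $\ell_k$ is at least its conditional mean $\tr(AH_k)\ge\lambda_d\exp(Y_k/d)/\bar M$.

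Put $Z_k=Y_k/(C\log T)$ with $C$ large. Then $Z_0\le1$ and $Z_{k+1}\le Z_k+1$. With conditional probability at least $1/n$, we also have $Z_{k+1}\le(1-1/d)Z_k+1$. For $\mu_k=\E\exp(Z_k/(2n))$, Jensen's inequality gives
\[
\mu_{k+1}\le\exp\Big(\frac1{2n}\Big)\Big[\Big(1-\frac1n\Big)\mu_k+\frac1n\mu_k^{1-1/d}\Big].
\]
The coefficient of $\mu_k$ is less than one, so $\mu_k$ is bounded by a constant depending only on $n$ and $d$. By Markov's inequality and a union bound, $\max_{k\le T}Z_k\le6n\log T$ with probability at least $1-CT^{-2}$. Hence, for $\Lambda=\exp(C\log^2T)$ with $C$ large,
\begin{equation}\label{eq:cond}
\Prob\big(\Lambda^{-1}I\preceq M_k\preceq\Lambda I\text{ for all }k\le T\big)\ge1-CT^{-2}.
\end{equation}

\emph{Step 3: the error survives a window with constant probability.} Let $N=\lfloor c_3T\rfloor$, where $c_3=\min\{1/2,\,c_2/(6R^2)\}$. Call a time $k\le T$ \emph{regular} if $\Psi_k\le-c_1T$ and $\Lambda^{-1}I\preceq M_k\preceq\Lambda I$. This event belongs to $\Fk_k$. We claim that there is $C_1$ such that, whenever $k$ is regular,
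\begin{equation}\label{eq:survive}
\Prob\big(V_{k+N}\ge\Lambda^{-C_1}V_k\mid\Fk_k\big)\ge p:=\frac{1}{(d+1)\,n^{d+1}} .
\end{equation}

Take the words $\pi_0,\dots,\pi_d$ of Lemma~\ref{lem:repeat} for the state $(M_k,e_k)$, and let $\pi$ be any word of length $N$. All the concatenations $\pi_j\pi$ end at the same matrix, at a time at most $3T$. By \eqref{eq:psi} and \eqref{eq:large}, the top eigenvalue of this matrix is at least $c_2T\ge6R^2N$. Apply Lemma~\ref{lem:persist} to $\pi$, starting from the common matrix at the end of the $\pi_j$. It gives one vector $u$ that serves for every $j$. By Lemma~\ref{lem:repeat}, for some $j$ the value of $V$ after $\pi_j\pi$ is at least
\[
c_2T\,(u^Te^{(j)})^2\ge\Lambda^{-C}\|e_k\|^2\ge\Lambda^{-C_1}V_k .
\]
Since $V$ is nonincreasing, the same lower bound holds for $V_{k+N}$ along $\pi_j\pi$. By the pigeonhole principle, a single $j$ works for at least a fraction $1/(d+1)$ of the words $\pi$. The prefix $\pi_j$ has probability at least $n^{-(d+1)}$, which proves \eqref{eq:survive}. By splitting according to the value of the time, \eqref{eq:survive} also holds at stopping times.

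\emph{Step 4: repeated attempts.} Define stopping times
\[
\tau_0=T-N,\qquad\tau_{i+1}=\inf\{k>\tau_i:V_k<\Lambda^{-C_1}V_{\tau_i}\}.
\]
Let $E_i$ be the event that $\tau_i\le T$ and $\tau_0,\dots,\tau_i$ are all regular. Since $\tau_i+N\ge T$, inequality \eqref{eq:survive} gives $\Prob(E_{i+1})\le(1-p)\Prob(E_i)$. For $i^*=\lceil2p^{-1}\log T\rceil$, we obtain $\Prob(E_{i^*})\le T^{-2}$. With \eqref{eq:drift} and \eqref{eq:cond}, it follows that with probability at least $1-CT^{-2}$ every time in $[T-N,T]$ is regular and $\tau_{i^*}>T$.

At a regular time, $\epsilon_k\ge\Lambda^{-C}$. On the event just described, \eqref{eq:Vsingle} therefore gives
\[
V_{\tau_{i+1}}\ge\Lambda^{-C}V_{\tau_{i+1}-1}\ge\Lambda^{-C-C_1}V_{\tau_i}\qquad\text{whenever }\tau_{i+1}\le T .
\]
Also, $V_T\ge\Lambda^{-C_1}V_{\tau_i}$ for the last $\tau_i\le T$. There are at most $i^*$ such factors, so
\begin{equation}\label{eq:window}
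V_T\ge\exp(-C\log^3T)\,V_{T-\lfloor c_3T\rfloor}.
\end{equation}
By the Borel--Cantelli lemma, \eqref{eq:window} holds almost surely for all $T$ beyond some finite $T_1$. Applying it $O(\log T)$ times gives $V_T\ge\exp(-C\log^4T)\,V_{T_1}$, and $V_{T_1}>0$. Finally, $\risk(w_T)\ge\lambda_dV_T/(\delta+TR^2)$. For large $T$, the remaining factors are absorbed by increasing $C$ by one. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

(a) Assumption~\ref{ass:batch} holds by Lemma~\ref{lem:moments}. Since $\sum_{j>m}j^{-a}\le m^{1-a}/(a-1)$, the $i$-th bracket in \eqref{eq:Lm} is at most
\[
\Big(\delta+\frac a{a-1}\Big(1+\frac mb\Big)m^{-a}\Big)\Big(\frac mi\Big)^a .
\]
The geometric mean of $(m/i)^a$ over $i\le m$ is $(m^m/m!)^{a/m}\le\exp(a)$. This bounds $L_m$, and Theorem~\ref{thm:accel} gives the rate.

(b) Let $N=bT$, and draw $w^*$ uniformly from the unit sphere of the span $E$ of the top $2N$ eigenvectors of $A$. The projections of the features onto $E$ almost surely span an $N$-dimensional subspace. The labels reveal exactly the component of $w^*$ in that subspace. Given the data, the remaining component $\omega$ is uniform on a sphere in the $N$-dimensional orthogonal complement $E'\subset E$. By symmetry, $\Prob(\|\omega\|^2\ge1/2)=1/2$.

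Let $w$ be an output and $w'$ its projection onto $E'$. Then $\risk(w)\ge\lambda_{2N}\|w'-\omega\|^2$. The inequality $\|w'-\omega\|<\|\omega\|/2$ forces $\omega$ into a given spherical cap of angle $\pi/6$. This has conditional probability at most $\exp(-3N/8)$ \cite[Lemma 2.2]{ball}. For $T\ge8$, we have $T\exp(-3N/8)\le1/2$. So with probability at least $1/4$, all outputs have $\risk\ge\lambda_{2N}/8$. Some fixed $w^*$ attains at least this probability. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Assumption~\ref{ass:finite} holds almost surely by Lemma~\ref{lem:generic}. Write $x_i=\Sigma^{1/2}\zeta_i$. The matrix $Q=\Sigma^{-1/2}S\Sigma^{-1/2}/d$ is a fit exactly when $\zeta_i^TS\zeta_i=d$ for all $i$. Part (b) and the linear convergence in (a) follow from Theorems~\ref{thm:dichotomy} and~\ref{thm:mw}.

For the rate, take $S$ from Theorem~\ref{thm:mw}. If $\delta\le\lambda_{\min}(\Sigma)$, then $\delta\tr Q\le\lambda_+$. Since $n\ge2d$, the standard bound on the smallest singular value of a Gaussian matrix gives $\frac1n\sum_i\zeta_i\zeta_i^T\succeq I/16$ with probability tending to one. Then $\lambda_{\min}(QA)\ge\lambda_-/(16d)$, and Theorem~\ref{thm:dichotomy}(a) gives the claim. \qed

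\end{document}
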